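# STAGNATION POINTS AS A GENERIC OBSTRUCTION TO REGULAR STEADY FREE SURFACE FLOWS WITHOUT SURFACE TENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady viscous flows with a free surface and zero surface tension are considered. In the plane, for a prescribed volume and a generic stirring force, no smooth solution of the Stokes or Navier–Stokes problem has a stagnation point on its free surface, provided the force points into the fluid at degenerate stagnation points. For Stokes flow under gravity in a driven cavity with slip walls and prescribed volume, a generic floor velocity admits no graph solution that is smooth after reflection in the walls. The infima of the usual cost functionals nevertheless decay faster than any power of the driving amplitude. In three dimensions, with the symmetric stress tensor, a generic force of sufficiently small amplitude admits no $C^3$ solution close to a given hydrostatic equilibrium.

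*Key words and phrases.* Free surface flow, Shape optimization, Stagnation point, Generic nonexistence.

## 1. Introduction

A steady free surface carries one boundary condition more than a fixed boundary. Shape optimization methods exploit this by minimizing the residual of the extra condition. Kasumba [12] introduced three such cost functionals for Stokes flow without surface tension and tested them on a film around a disc and on a driven cavity. Rabago and Notsu [18] added a further functional and three-dimensional computations. These reformulations solve the flow problem only if the residual vanishes on some domain. We ask whether it does.

With surface tension, small stationary forces produce steady states; see Stevenson and Tice [20] and the literature surveyed there. They point out that their proof does not allow the surface tension to vanish, and Banihashemi and Nguyen [5] meet a similar difficulty. Without surface tension, Abergel [1] studied the linearized problem. Existence is known for planar traveling waves [15, 14] and for flow down a three-dimensional channel [2]. In these cases the fluid streams along the surface. Bemelmans [6] treated a self-attracting drop without walls by a hard implicit function theorem; that configuration is not considered here. On the physical side, cusps are known to form at convergent stagnation points when capillarity is weak, as in the exact solution of Jeong and Moffatt [11].

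We show that stagnation points can make the problem overdetermined. Below, *generic* means outside a set that is both meagre and Haar null.

1. In the plane, with prescribed volume and a generic stirring force, no smooth solution satisfying the sign condition (2) has a surface stagnation point (Theorem 5.1). The Reynolds number and the data may be large, and the stirring may be confined to any open set meeting the fluid.
2. In the driven cavity of [12], with Stokes flow, vertical gravity and prescribed volume, a generic floor velocity admits no graph solution that is smooth after reflection in the side walls (Theorem 5.2). The infima of the functionals of [12] are still smaller than any power of the driving amplitude (Proposition 5.1).
3. For the symmetric stress and a generic force, no $C^3$ solution has a hyperbolic surface flow (Theorem 5.3). In three dimensions it follows that generic weak stirring leaves no $C^3$ steady state near a hydrostatic equilibrium (Theorem 5.4).

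To our knowledge these results are new. The mechanism is the following. A normal displacement $\zeta$ changes the flux through the surface by $\operatorname{div}_\Gamma(\zeta u)$ plus lower order terms, and every trajectory from a source to a sink imposes a solvability condition. Two difficulties stand between this observation and a theorem. The unknown surface velocity may have arbitrarily degenerate zeros, and the problem loses derivatives, so that the Sard–Smale theorem does not apply. We handle the first by an estimate valid for every smooth velocity on a closed curve under condition (2), and the second by interpolation.

Section 2 states the problem. Section 3 reduces it to an equation on the surface and gives a transversality lemma. The linearization is analyzed in Section 4, and the main theorems are proved in Section 5.

## 2. Problem set up

### 2.1. Notations.

Let $d\in\{2,3\}$, and let $M$ be $\mathbb R^d$ or $(\mathbb R/2\mathbb Z)^{d-1}\times\mathbb R$. We write $n$ for the outer unit normal, $Du$ for the Jacobian and $(\cdot,\cdot)$ for $L^2$ products.

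On a closed curve, $s$ is arclength and $\tau$ is the unit tangent, with $(\tau,n)$ positively oriented. We write $\partial$ or a prime for $d/ds$, and put $\tau'=\kappa n$ and $\Lambda=(1-\partial^2)^{1/2}$. The norm of $H^m$ is $\|\cdot\|_m$. An *operator of order $m$* is a classical pseudodifferential operator, and $\sigma(A)$ is its principal symbol.

A bounded operator is *semi-Fredholm* if it has closed range and finite-dimensional kernel. Its index lies in $\mathbb Z\cup\{-\infty\}$. The index is invariant under compact perturbations and under homotopies within this class [13, Ch. IV, §5].

**Definition 2.1.** A subset of a separable Fréchet space is *negligible* if it is covered by countably many closed sets $C_k$, each of which meets every translate of some finite-dimensional subspace $P_k\neq\{0\}$ in a Lebesgue null set.

Negligible sets are meagre, and Haar null (shy) in the sense of [10]. In particular their complements are dense.

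### 2.2. State problem.

Fix a smooth closed hypersurface $\Gamma_D\subset M$, a smooth velocity $g$ on $\Gamma_D$ with zero net flux, a smooth force $f$ on $M$, and numbers $\rho\ge0$, $V>0$. We seek a bounded connected domain $\Omega$ with $\partial\Omega=\Gamma_D\sqcup\Gamma$, where $\Gamma$ is a connected closed hypersurface, and a flow $(u,p)$ such that

$$
\begin{cases}
\rho\,u\cdot\nabla u-\operatorname{div}T(u,p)=f+\varphi,\quad \operatorname{div}u=0&\text{in }\Omega,\\
u=g&\text{on }\Gamma_D,\\
T(u,p)n=0,\quad u\cdot n=0&\text{on }\Gamma,\\
|\Omega|=V.
\end{cases}\tag{1}
$$

The viscosity is scaled to one, and
$$T(u,p)=Du+\theta Du^t-pI,\qquad \theta\in\{0,1\},\qquad\beta:=1-\theta .$$
The physical stress is $\theta=1$, and the model of [12] is $\theta=\rho=0$. The volume is not prescribed in [12]. Some such condition is needed, since concentric circles of any radius solve the first example there.

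The stirring force $\varphi$ belongs to the Fréchet space $\mathcal F$ of smooth vector fields vanishing outside a fixed open set $\mathcal S\subset M$. Only domains that meet $\mathcal S$ are considered.

A solution is *of class $C^3$* if $\Gamma\in C^3$ and $(u,p)\in C^2(\bar\Omega)\times C^1(\bar\Omega)$. Then $u\in C^{2,1/4}(\bar\Omega)$ by elliptic regularity. It is *smooth* if $\Gamma\in C^\infty$, and then $(u,p)$ is smooth as well.

For $d=2$ put $U=u\cdot\tau$ on $\Gamma$. A zero of $U$ is a *stagnation point*. It is a *sink* if $U'<0$ and *degenerate* if $U'=0$. We shall use the Rayleigh–Taylor type condition

$$(f+\varphi)\cdot n<0\quad\text{at every degenerate stagnation point.}\tag{2}$$

It holds for graphs under vertical gravity and for strictly star-shaped surfaces under central attraction, whenever $\varphi$ vanishes on $\Gamma$.

**Definition 2.2.** For $d=2$, the surface flow $u|_\Gamma$ is *hyperbolic* if $U$ has zeros and all of them are simple. For $d=3$, it is *hyperbolic* if it is Morse–Smale and has nonzero divergence at each of its zeros.

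Here Morse–Smale means that there are finitely many zeros and closed orbits, all hyperbolic, that every limit set is one of them, and that no orbit joins two saddles or a saddle to itself. By Peixoto's theorem [17, Ch. 4], on a closed orientable surface such fields are $C^1$-open and $C^\infty$-dense. The same is then true of hyperbolic fields.

The *driven cavity* is the region $0<x<1$, $0<y<h(x)$, with $\int_0^1h=V$. Here $\rho=0$, $\varphi=0$ and $f=(0,-\gamma)$ with $\gamma>0$. The floor velocity is $(g(x),0)$, and the side walls are slip walls. Reflection in the walls gives problem (1) on the cylinder, with $h,u_2,p$ even in $x$ and $g,u_1$ odd. A *smooth solution of the cavity problem* is a smooth graph solution with this symmetry. The datum $g$ ranges over the space $\mathcal G$ of smooth, odd, $2$-periodic functions.

### 2.3. Optimization problem.

Let $\rho=0$. On a trial domain, let $u_N$ solve (1) without the condition $u\cdot n=0$, and let $(u_D,p_D)$ solve it without the normal stress condition. The functionals of [12] are

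$$J_1=\tfrac12\int_\Omega|D(u_D-u_N)|^2,\qquad J_2=\tfrac12\int_\Gamma(u_N\cdot n)^2,\qquad J_3=\tfrac12\int_\Gamma|T(u_D,p_D)n|^2 .$$

The free constant in $p_D$ is chosen to minimize $J_3$. Among domains of volume $V$, each $J_i$ vanishes exactly on the solutions of (1).

## 3. Solvability of the state equations

### 3.1. The residual map.

Fix a solution of (1), smooth or of class $C^3$, and consider the linear problem

$$
\begin{cases}
-\operatorname{div}T(v,q)+\rho(u\cdot\nabla v+v\cdot\nabla u)+\Pi v=b,\quad\operatorname{div}v=0&\text{in }\Omega,\\
v=0\ \text{ on }\Gamma_D,\qquad T(v,q)n=t\ \text{ on }\Gamma .
\end{cases}\tag{3}
$$

For $\Pi=0$ this elliptic problem is a compact perturbation of a coercive one. It is therefore Fredholm of index zero in the usual Schauder and $L^p$ settings [3, 7]. Test functions separate both its kernel and its cokernel. Hence we can choose
$$\Pi v=\sum_{j=1}^r(v,e_j)e_j^*,\qquad e_j,e_j^*\in C_c^\infty(\Omega)^d,$$
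so that (3) is uniquely solvable. If $\rho=0$ we take $r=0$.

Write the surfaces near $\Gamma$ as $\Gamma_h=\{x+h(x)\nu(x)\}$ over a nearby smooth hypersurface $\Gamma_0$ with normal $\nu$. Let $\Omega_h$ be the corresponding domains. On $\Omega_h$ solve (1) without the conditions $u\cdot n=0$ and $|\Omega|=V$, after adding the term $\sum_j((u,e_j)-\mu_j)e_j^*$ to the left side of the momentum equation. Here $\mu\in\mathbb R^r$ is a parameter.

Pull the weak formulation back to a fixed domain. By the implicit function theorem there is a locally unique solution $u\in C^{k,1/4}$, depending smoothly on $h\in C^{k,1/4}$, $\mu$ and the data. We take $k=1$ at solutions of class $C^3$ and $k=7$ at smooth ones. With $J_h$ the surface Jacobian of $\Gamma_0\to\Gamma_h$, define

$$R(h,\mu,\varphi)=\Big(|\Omega_h|-V-J_h\,u\cdot n,\ \big((u,e_j)-\mu_j\big)_{j\le r}\Big).\tag{4}$$

The function $J_h\,u\cdot n$ has mean zero on $\Gamma_0$. So the zeros of $R$ are exactly the solutions of (1) near the given one. After shrinking the neighborhood, (3) is uniquely solvable at each of them.

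The solutions of either class form a separable metric space, so countably many such *charts* cover them all. It suffices to prove negligibility in one chart.

### 3.2. A transversality lemma.

The next lemma is a variant of the theorems of Smale [19] and Henry [9] that tolerates a loss of derivatives.

Let $Z_+\subset Z\subset Z_-$ be Banach spaces. Assume that closed balls of $Z_+$ are compact in $Z$, that $Z_-$ has a countable separating family of continuous functionals, and that for some $a\in(0,1)$

$$\|\dot z\|_Z^2\le C\|\dot z\|_{Z_-}^{1+a}\|\dot z\|_{Z_+}^{1-a}.\tag{5}$$

Let $\mathcal F$ be a separable Fréchet space and $Y$ a Banach space. Let $R$ be a map from an open subset of $Z\times\mathcal F$ to $Y$ that is $C^2$ with respect to a continuous seminorm on $\mathcal F$. Call a zero $(z,\varphi)$ with $z\in Z_+$ *overdetermined* if the following two conditions hold at it.

(i) $DR(Z_+\times\mathcal F)$ is dense in $Y$.

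(ii) $D_zR|_{Z_+}$ extends to a semi-Fredholm operator $\mathcal L:E\to Y$ of negative index, where $E\supset Z_+$ is a Banach space continuously embedded in $Z_-$.

**Lemma 3.1.** *The data $\varphi$ of overdetermined zeros form a negligible set.*

*Proof.* At an overdetermined zero let $j=\dim\ker\mathcal L$. Choose $j$ functionals from the countable family that define a map $\pi:Z_-\to\mathbb R^j$ injective on $\ker\mathcal L$.

The space $Y/\mathcal LE$ has dimension at least $j+1$. By (i), there is a $(j+1)$-dimensional space $P\subset\mathcal F$ that $D_\varphi R$ maps injectively into this quotient. We may take $P$ spanned by elements of a fixed countable dense set.

The operator $(\dot z,t)\mapsto(\mathcal L\dot z+D_\varphi R\,t,\pi\dot z)$ on $E\times P$ is injective and has closed range. Hence, for some integer $N$,

$$\|z\|_{Z_+}\le N,\qquad \|\dot z\|_{Z_-}+|t|\le N\big(\|DR(\dot z,t)\|_Y+|\pi\dot z|\big)\quad\text{for }\dot z\in Z_+,\ t\in P.\tag{6}$$

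Cover the zeros in $Z_+\times\mathcal F$ by countably many closed convex sets $B$ on which $D^2R$ is bounded. For each of the countably many choices $(B,\pi,P,N)$, let $K$ be the set of all zeros in $B$ satisfying (6). This set is closed, and $z$ ranges over a compact set on it. So its projection to $\mathcal F$ is closed.

Let $(z,\varphi)$ and $(z+\dot z,\varphi+t)$ lie in $K$, with $t\in P$. Taylor's formula and (5) give
$$\|DR(\dot z,t)\|_Y\le C\big(\|\dot z\|_{Z_-}^{1+a}+|t|^2\big).$$
If the two points are close, this is absorbed in (6), and $|t|\le2N|\pi\dot z|$.

Thus the projection of $K$ meets each translate of $P$ in a countable union of Lipschitz images of subsets of $\mathbb R^j$. Such a set is null in dimension $j+1$. □

## 4. Sensitivity with respect to the domain

### 4.1. Shape derivative of the residual.

All derivatives are taken at a solution of (1). An increment $\dot h\in C^{2,1}$ gives the deformation field $W=\dot h\,\nu$ and the normal displacement $\zeta=W\cdot n$. We write $T=T(u,p)$ and $F=f+\varphi-\rho\,u\cdot\nabla u$, and we identify functions on $\Gamma$ and on $\Gamma_0$.

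**Proposition 4.1.** *Let $v$ solve (3) with*
$$b=\dot\varphi+\sum_j\dot\mu_je_j^*,\qquad t=\operatorname{div}_\Gamma(\zeta T)+\zeta F.\tag{7}$$
*Then*
$$DR(\dot h,\dot\mu,\dot\varphi)=\Big(\int_\Gamma\zeta+J_h\big(\operatorname{div}_\Gamma(\zeta u)-v\cdot n\big),\ \big((v,e_j)-\dot\mu_j\big)_j\Big).\tag{8}$$

*Proof.* Differentiate the weak formulation with a fixed test field $w$. The motion of the boundary contributes $\int_\Gamma\zeta(T:Dw-F\cdot w)$. Since $Tn=0$, only tangential derivatives of $w$ occur, and this term equals $-\int_\Gamma t\cdot w$. Hence the shape derivative of $u$ is $v$.

Since $\operatorname{div}u=0$ and $u\cdot n=0$, Cartan's formula shows that the flux density has derivative $J_h(v\cdot n-\operatorname{div}_\Gamma(\zeta u))$. □

For $b=0$ and $t$ as in (7), put
$$L\zeta=\operatorname{div}_\Gamma(\zeta u)-v\cdot n .$$

**Lemma 4.1.** *Let $\psi$ be a vector distribution on $\Gamma$ if the solution is smooth, or a vector measure if it is of class $C^3$. Let $m\in\mathbb R^r$. Suppose that*
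$$\langle\psi,v\rangle+\sum_jm_j\big((v,e_j)-\dot\mu_j\big)=0$$
*for $\zeta=0$, all $\dot\mu$ and all $\dot\varphi\in C_c^\infty(\mathcal S\cap\Omega)^d$. Then $m=0$ and $\psi$ is a constant multiple of $n$. In particular, $DR$ has dense range in $Y\times\mathbb R^r$, where $Y=C^0(\Gamma_0)$ or, for smooth solutions, $Y$ is any Sobolev space on $\Gamma_0$.*

*Proof.* Let $(w,\varpi)$ solve the adjoint of (3) with traction $\psi$ and force $\sum m_je_j$. For a measure this is a weak solution in $W^{1,p}$ with $p$ close to $1$. For a distribution it is the very weak solution, whose boundary data are limits of those on parallel hypersurfaces [16]. In both cases $w$ is smooth in $\Omega$.

The hypothesis says that $w=0$ in $\mathcal S\cap\Omega$ and that $m_j=(w,e_j^*)$. The finite rank terms in the adjoint equation therefore cancel, leaving
$$-\Delta w-\rho\,u\cdot\nabla w+\rho\,Du^tw+\nabla\varpi=0,\qquad\operatorname{div}w=0 .$$
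With $\omega=\operatorname{curl}w$ we obtain, locally,
$$|\Delta w|+|\Delta\omega|\le C(|w|+|\nabla w|+|\nabla\omega|).$$
Unique continuation [4] gives $w=0$ in $\Omega$. Hence $m=0$, $\varpi$ is constant, and $\psi=-\varpi n$.

If $(\ell,m)$ annihilates the range of $DR$, apply this with $\psi=-\ell n$. Then $m=0$ and $\ell$ is constant. Choosing $\int_\Gamma\zeta\ne0$ in (8) gives $\ell=0$. □

### 4.2. Planar flows with arbitrary stagnation points.

In this subsection $d=2$, and the solution is smooth and satisfies (2). Let $\Sigma=\{U=U'=0\}$ and
$$c=\frac{2\beta}{2+\beta},\qquad \mathcal P=\Lambda^cL\Lambda^{-c}.$$

**Lemma 4.2.** *We have*
$$\mathcal P\eta=\partial(U\eta)+A_0(U\eta)+A_{-1}\eta,\tag{9}$$
*where $A_j$ is a real operator of order $j$, and $\operatorname{Re}\sigma(A_{-1})>0$ over $\Sigma$.*

*Proof.* On $\Gamma$ we have $\partial u=U'\tau+\kappa Un$. Together with $Tn=0$ and $\operatorname{div}u=0$, this gives

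$$\tau\cdot\partial_nu=-\theta\kappa U,\qquad T\tau=2(2-\beta)U'\tau+\beta\kappa Un,\qquad t=\partial(\zeta T\tau)+\zeta F.\tag{10}$$

For $b=0$, the map $\mathcal N:t\mapsto v|_\Gamma$ of (3) is an operator of order $-1$. Its principal symbol is that of the Stokes problem in a half-plane; see [8] for this calculus. The stream functions $(A+By)e^{|\xi|y+i\xi x}$ in $y<0$ give
$$t_\tau=2|\xi|v_\tau-i\beta\xi v_n,\qquad t_n=i\beta\xi v_\tau+2|\xi|v_n .$$
Hence, in the frame $(\tau,n)$,

$$\sigma(\mathcal N)=\frac1{(4-\beta^2)\xi^2}\begin{pmatrix}2|\xi|&i\beta\xi\\-i\beta\xi&2|\xi|\end{pmatrix}.\tag{11}$$

By (10) and (11), the term $\partial(\zeta T\tau)$ contributes to $v\cdot n$ the function $cU'\zeta$, an operator of order $0$ applied to $U\zeta$, and an operator of order $-1$ applied to $U'\zeta$. Therefore
$$L\zeta=\partial(U\zeta)-cU'\zeta+B_0(U\zeta)+B_{-1}\zeta ,$$
with $B_j$ of order $j$. Over $\Sigma$ we have $F=f+\varphi$, so by (2)
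$$\operatorname{Re}\sigma(B_{-1})=-\frac{2F\cdot n}{(4-\beta^2)|\xi|}>0 .$$

The operator $\Lambda^cU\Lambda^{-c}$ has symbol
$$U-icU'\xi^{-1}-\tfrac12c(c-1)U''\xi^{-2}+O(|\xi|^{-3}).$$
Conjugation by $\Lambda^c$ therefore cancels the term $-cU'$. Over $\Sigma$ it changes the symbol of order $-1$ only by a real multiple of $iU''/\xi$. □

Let $E_0$ be the closure of $C^\infty(\Gamma)$ in the Banach space
$$\widehat E=\{\eta\in H^{-1}:U\eta\in H^1\},\qquad \|\eta\|_{\widehat E}=\|\eta\|_{-1}+\|U\eta\|_1 .$$
Let $E_3\subset E_0$ be the completion of $C^\infty(\Gamma)$ in the norm $\|\eta\|_{\widehat E}+\|\mathcal P\eta\|_3$.

**Lemma 4.3.** *The operator $\mathcal P:E_3\to H^3$ is semi-Fredholm of index at most $0$. If $U$ has a sink, the index is at most $-1$. For the cavity, the same holds on even functions.*

*Proof.* We first treat $\mathcal P:E_0\to L^2$.

*Step 1: removal of compact terms.* The map $\eta\mapsto A_0(U\eta)$ is compact. Choose a cutoff $0\le\chi\le1$, equal to $1$ near $\Sigma$ and supported where $\operatorname{Re}\sigma(A_{-1})>0$.

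On the support of $1-\chi$, the function $U$ has finitely many zeros, all simple. For smooth $\eta$, the product $U\eta$ vanishes at them. Hardy's inequality gives $\|(1-\chi)\eta\|_0\le C\|U\eta\|_1$. So $\mathcal P$ differs by a compact operator from $\partial U+Q$, where
$$Q=A_{-1}\chi+\Lambda^{-1}(1-\chi),\qquad\operatorname{Re}\sigma(Q)>0\ \text{ everywhere}.$$

*Step 2: an estimate.* Let $Q$ be any real operator of order $-1$ with $\operatorname{Re}\sigma(Q)>0$. Put $H=\Lambda^{-1}\partial$. This operator is skew-adjoint, and the commutator $\mathcal C=[H,U]$ is symmetric and of order $-3$.

Choose a real operator $G$ of order $1$ such that $G^*Q+H$ has order $-1$. Then $\sigma(G^*\partial)=|\xi|/\sigma(Q)$ has positive real part. For smooth $\eta$ and $w=U\eta$,
$$\big((\partial U+Q)\eta,Gw\big)=(G^*\partial w,w)+\tfrac12(\mathcal C\eta,\eta)+O(\|\eta\|_{-1}\|w\|_0).$$
Apply Gårding's inequality to the first term on the right, and use the elliptic estimate $\|\eta\|_{-1}\le C(\|Q\eta\|_0+\|\eta\|_{-2})$. This yields
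$$\|\eta\|_{\widehat E}\le C\big(\|(\partial U+Q)\eta\|_0+\|U\eta\|_0+\|\eta\|_{-3/2}\big).$$

The last two terms are compact, so $\partial U+Q$ is semi-Fredholm on $E_0$. The admissible operators $Q$ form a convex set. Hence the index equals that of $\mathcal P_\lambda=\partial U+\lambda\Lambda^{-1}$, for any $\lambda>0$.

*Step 3: the index.* On $\widehat E$ define the continuous symmetric form
$$\mathfrak b(\eta,\tilde\eta)=\langle HU\eta,\tilde\eta\rangle+\langle\eta,HU\tilde\eta\rangle-\langle\mathcal C\eta,\tilde\eta\rangle .$$
It vanishes if one argument is smooth, hence also if one argument lies in $E_0$. For $\eta\in\widehat E$,
$$\|\mathcal P_\lambda\eta\|_0^2=\|\partial(U\eta)\|_0^2+\lambda^2\|\eta\|_{-1}^2+\lambda\langle\mathcal C\eta,\eta\rangle+\lambda\,\mathfrak b(\eta,\eta).$$
Fix $\lambda$ larger than the norm of $\mathcal C:H^{-1}\to H^1$. Then $\mathcal P_\lambda\eta=0$ and $\mathfrak b(\eta,\eta)\ge0$ imply $\eta=0$. In particular $\mathcal P_\lambda$ is injective on $E_0$, and its index is at most $0$.

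Let $s_0$ be a sink. The Dirac mass $\delta=\delta_{s_0}$ belongs to $\widehat E$, because $U\delta=0$. Near $s_0$, the distribution $H\delta$ equals $-\frac1\pi\,\mathrm{p.v.}\frac1{s-s_0}$ plus a bounded function. Thus
$$\mathfrak b(\delta,\delta)=(UH\delta)(s_0)=-U'(s_0)/\pi>0 .$$
It follows that $\delta\notin E_0$ and that $\mathcal P_\lambda$ is injective on $E_0\oplus\mathbb R\delta$. So $\mathcal P_\lambda\delta\in L^2$ does not belong to $\mathcal P_\lambda E_0$, and the index is at most $-1$.

In the cavity, take $\chi$ even and use $\delta_{s_0}+\delta_{-s_0}$. If the two points are distinct, the cross term of $\mathfrak b$ vanishes, and the argument is unchanged.

*Step 4: passage to $E_3$.* Steps 1 and 2 bound the norm of $E_3$ by $\|\mathcal P\eta\|_3$ plus a compact seminorm. So $\mathcal P:E_3\to H^3$ is semi-Fredholm. Its kernel is contained in the previous kernel. Independent functions in $L^2$ orthogonal to $\mathcal PE_0$ give independent functionals on $H^3$ that annihilate $\mathcal PE_3$. Hence the index does not increase. □

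**Lemma 4.4.** *If $s_0\in\Sigma$ and $A$ has order $m\le1$, then $\eta\mapsto(A\eta)(s_0)$ is bounded on $E_3$.*

*Proof.* Let $\mathcal Q$ be a Fourier multiplier whose symbol $q(\xi)$ is positively homogeneous of degree $m+1$ for $|\xi|\ge1$. Since $U(s_0)=U'(s_0)=0$, formula (9) shows that the symbol of $\mathcal Q\mathcal P$ at $s_0$ has order $m$, with leading part
$$q(\xi)\Big(\sigma(A_{-1})(s_0,\xi)-\tfrac i2(m+1)(m+2)\,U''(s_0)\,\xi^{-1}\Big).$$
The bracket has positive real part. We can therefore choose $q$ so that
$$(A\eta)(s_0)=(\mathcal Q\mathcal P\eta)(s_0)+(\tilde A\eta)(s_0),$$
where $\tilde A$ has order $m-1$. The first term is bounded by $\|\mathcal P\eta\|_3$. Repeat the argument until the remainder has order at most $-2$. It is then bounded by $\|\eta\|_{-1}$. □

### 4.3. Hyperbolic surface flows.

In this subsection $\theta=1$, $d\in\{2,3\}$, and the solution is of class $C^3$.

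**Lemma 4.5.** *Let $v$ be given by (3) and (7) with $b=0$. Then $\|v\|_{L^4(\Omega)}\le C\|\zeta\|_\infty$, and $\zeta\mapsto v\cdot n$ extends to a compact operator on $C^0(\Gamma)$.*

*Proof.* For a test field $w$,
$$\int_\Gamma t\cdot w=\int_\Gamma\zeta\,(F\cdot w-T:D_\Gamma w).\tag{12}$$
Let $w$ solve the adjoint problem with a force in $L^{4/3}(\Omega)$. Then $w\in W^{2,4/3}(\Omega)$, and (12) gives the first claim by duality.

The adjoint traction-to-velocity map is bounded from $H^{-1/2}(\Gamma)$ to $H^{1/2}(\Gamma)$ and from $H^{1/2}(\Gamma)$ to $H^{3/2}(\Gamma)$. By interpolation it maps $L^2(\Gamma)$ to $H^1(\Gamma)$. So (12) also gives $\|v\|_{L^2(\Gamma)}\le C\|\zeta\|_\infty$.

For $x\in\Gamma$, let $w^x$ be the Stokeslet with pole $x$ and direction $n(x)$. Cut off its vector potential and its pressure outside a small ball, so that it remains divergence free. Put $\varrho=y-x$. Near the pole, with constants $c_d$ and $c_d'$,
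$$Dw^x+(Dw^x)^t=c_d\frac{n(x)\cdot\varrho}{|\varrho|^d}\Big(I-d\,\frac{\varrho\otimes\varrho}{|\varrho|^2}\Big),$$
and the traction of $w^x$ is
$$c_d'\,\frac{(n(x)\cdot\varrho)(n(y)\cdot\varrho)\,\varrho}{|\varrho|^{d+2}} .$$
For $y\in\Gamma$, both $n(x)\cdot\varrho$ and $n(y)\cdot\varrho$ are $O(|\varrho|^2)$. Since $T$ is symmetric and tangential, only the symmetric gradient enters (12). Thus $T:D_\Gamma w^x=O(|\varrho|^{2-d})$ on $\Gamma$, and the traction is bounded there.

The integration by parts in (12) produces no term at the pole. Indeed, the tangential part of $w^x$ on $\Gamma$ is bounded for $d=3$ and tends to zero at $x$ for $d=2$.

Apply Green's formula, and move the derivative in $u\cdot\nabla v$ onto $w^x$, using $u\cdot n=0$. We obtain
$$\tfrac12(v\cdot n)(x)=\int_\Gamma k_1(x,y)\zeta(y)+\int_\Gamma k_2(x,y)\cdot v(y)+\int_\Omega k_3(x,y)\cdot v(y).$$
The kernels are continuous off the diagonal and satisfy
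$$|k_1|\le C|\varrho|^{3/2-d},\qquad|k_2|\le C,\qquad|k_3|\le C|\varrho|^{1-d}.$$
They define compact operators into $C^0(\Gamma)$ from $L^\infty(\Gamma)$, $L^2(\Gamma)$ and $L^4(\Omega)$, respectively. □

Let $E_\infty\subset C^0(\Gamma)$ be the completion of $C^2(\Gamma)$ in the norm $\|\zeta\|_\infty+\|\operatorname{div}_\Gamma(\zeta u)\|_\infty$.

**Lemma 4.6.** *If the surface flow is hyperbolic, then $L:E_\infty\to C^0(\Gamma)$ is semi-Fredholm. Its index is negative for $d=2$ and equals $-\infty$ for $d=3$.*

*Proof.* By Lemma 4.5 it suffices to consider $L_0\zeta=\operatorname{div}_\Gamma(\zeta u)$. Let $\Phi_t$ be the surface flow, and put
$$\mathcal J_t(x)=\exp\int_0^t\operatorname{div}_\Gamma u(\Phi_{t'}x)\,dt' .$$
Then
$$\frac d{dt}\big[\mathcal J_t(x)\,\zeta(\Phi_tx)\big]=\mathcal J_t(x)\,(L_0\zeta)(\Phi_tx).\tag{13}$$

Every point tends to an attracting zero or cycle as $t\to+\infty$, or tends to a repelling one as $t\to-\infty$, or is itself a saddle. In each case $\mathcal J_t(x)$ decays exponentially in at least one time direction. At a saddle this is because the divergence is nonzero.

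By compactness there is $t_0$ such that every $x$ has $\mathcal J_t(x)<\frac12$ for some $|t|\le t_0$. Integration of (13) gives
$$\|\zeta\|_\infty\le\tfrac12\|\zeta\|_\infty+C\|L_0\zeta\|_\infty .$$
Hence $L_0$ is injective on $E_\infty$ and has closed range.

The zeros, cycles and separatrices form a null set. Every other point $x$ travels from a repeller to an attractor, so $\mathcal J_t(x)$ decays exponentially in both time directions. By (13), the finite measure
$$\phi\mapsto\int_{\mathbb R}\mathcal J_t(x)\,\phi(\Phi_tx)\,dt$$
annihilates the range of $L_0$. Distinct orbits give mutually singular measures. There are at least two such orbits for $d=2$ and infinitely many for $d=3$. □

## 5. Nonexistence theorems and examples

### 5.1. Planar flows.

**Theorem 5.1.** *Let $d=2$ and $\theta\in\{0,1\}$, and fix $\rho,V,f,g$ and $\mathcal S$. For all $\varphi$ outside a negligible subset of $\mathcal F$, no smooth solution of (1) satisfying (2) has a stagnation point on its free surface.*

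*Proof.* Work in one chart, with $z=(h,\mu)$. We apply Lemma 3.1 with
$$Z_-=H^{-1},\qquad Z=H^8,\qquad Z_+=H^{35},\qquad Y=H^{3+c}$$
on $\Gamma_0$, appending the finite-dimensional factors. Inequality (5) holds with $a=\frac12$.

Let $E$ be the space of increments $\dot h$ for which $\Lambda^c\zeta\in E_3$. The functionals $(v,e_j)$ are integrals of $\zeta$ against smooth functions. So, by (8), $D_zR$ differs from $(\dot h,\dot\mu)\mapsto(J_hL\zeta,-\dot\mu)$ by a bounded operator of finite rank on $E\times\mathbb R^r$. By Lemma 4.3 it is semi-Fredholm of index at most $0$.

If all zeros of a function on a closed curve are simple, the signs of its derivative at them alternate. Therefore a solution with a stagnation point has a sink or a degenerate stagnation point.

In the first case the index is negative, and $DR$ has dense range by Lemma 4.1. So the solution is an overdetermined zero of $R$.

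In the second case, parametrize $\Gamma_0$ periodically by $x\in\mathbb R$, regard $U$ as a function of $x$, and put
$$\widetilde R(h,\mu,x,\varphi)=\big(R(h,\mu,\varphi),\,U(x),\,\partial_xU(x)\big).$$
A degenerate stagnation point $x_0$ gives a zero of $\widetilde R$. By (10), the variation of the function $U$ is
$$\dot U=v\cdot\tau-\theta\kappa U\zeta+(W\cdot\tau)U'.\tag{14}$$
This is an operator of order $0$ applied to $\dot h$, plus smooth terms linear in $\dot\mu$ and $\dot\varphi$. By Lemma 4.4, the two new components of the derivative are bounded on $E$. We have added one unknown and two equations, so the index is at most $-1$.

A functional annihilating the range of $D\widetilde R$ gives, in Lemma 4.1, a distribution $\psi=-\ell n+k\tau$. Here $k$ is a combination of $\delta_{x_0}$ and $\delta'_{x_0}$, and it vanishes only if the coefficients of both new equations vanish. That lemma forces $k=0$, and then the whole functional is zero.

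Thus the solution gives an overdetermined zero of $\widetilde R$. Lemma 3.1, applied to $R$ and $\widetilde R$ in each chart, finishes the proof. □

**Remark 5.1.** Solutions without stagnation points do exist for open sets of forces. The small periodic traveling waves of [14], viewed in the moving frame, are examples.

### 5.2. Example 1: the driven cavity.

By symmetry, every cavity solution has stagnation points at $x=0$ and $x=1$. We now vary only the tangential velocity of the floor.

**Theorem 5.2.** *Let $\theta\in\{0,1\}$, $\gamma>0$ and $V>0$. For all $g$ outside a negligible subset of $\mathcal G$, the cavity problem has no smooth solution. For such $g$, none of $J_1,J_2,J_3$ vanishes on a smooth symmetric graph domain of the prescribed volume.*

*Proof.* We repeat the proof of Theorem 5.1 in symmetric charts, with $r=0$ and with $g$ as the datum. Condition (2) holds for graphs.

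If the degenerate point $x_0$ is $0$ or $1$, we keep $x_0$ fixed and add only the equation $\partial_xU(x_0)=0$. This again lowers the index by one. It remains to prove that $DR$ and $D\widetilde R$ have dense range.

Consider an annihilating functional. As before, write it in terms of $\ell$ and $k$, now symmetrized so that $\ell$ is even and $k$ is odd. For $R$ itself, $k=0$. If $k$ contains $\delta'_{x_0}$, then
$$U''(x_0)=0.\tag{15}$$
This follows by varying $x$ when $x_0\notin\{0,1\}$, and from the oddness of $U$ otherwise.

Let $(w,\varpi)$ be the Stokes flow with $w=0$ on the floor and traction $\psi=-\ell n+k\tau$ on $\Gamma$. Varying $g$ and applying Green's formula, we find $\partial_yw_1=0$ on the floor.

*Step 1: the floor conditions determine $\ell$ from $k$.* Write $w=(\chi_y,-\chi_x)$ and $\omega=\Delta\chi$. Then $\omega$ is harmonic, and $\chi=\chi_y=\omega=0$ for $y=0$. We claim that
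$$\chi_{yy}-\chi_{xx}=y\,\omega_y,\qquad2\chi_{xy}=y\,\omega_x .$$
Indeed, in each identity the difference of the two sides is harmonic and has zero Cauchy data on the floor.

Write $\tau=(\cos\vartheta,\sin\vartheta)$, so that $\cos\vartheta>0$. Rotating these identities gives, on $\Gamma$,

$$
\begin{aligned}
k&=\tfrac\beta2\,\omega+\tfrac{1+\theta}2\,y\,(\cos\vartheta\,\partial_n\omega-\sin\vartheta\,\partial_\tau\omega),\\
\ell&=\varpi+\tfrac{1+\theta}2\,y\,(\cos\vartheta\,\partial_\tau\omega+\sin\vartheta\,\partial_n\omega).
\end{aligned}\tag{16}
$$

Moreover $\partial_\tau\varpi=\partial_n\omega$. Thus, up to a constant in $\ell$, both right sides are first order operators applied to $\omega|_\Gamma$. The first is elliptic, with symbol
$$\tfrac{1+\theta}2\,y\,(|\xi|\cos\vartheta-i\xi\sin\vartheta).$$
The symbol of the second is $i\operatorname{sgn}\xi$ times this. Consequently
$$\ell=\mathcal Tk+\text{a smooth function},\qquad\sigma(\mathcal T)=i\operatorname{sgn}\xi,\tag{17}$$
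for an operator $\mathcal T$ of order $0$.

*Step 2: the case $k=0$.* By ellipticity, $\omega$ is smooth up to $\Gamma$. At a positive maximum or a negative minimum of $\omega$, Hopf's lemma would contradict the first line of (16). So $\omega=0$, $w=0$, and $\ell$ is constant. As in Lemma 4.1, the volume term gives $\ell=0$.

*Step 3: the case $k\ne0$ is impossible.* Now vary the shape. By (15) and $U(x_0)=U'(x_0)=0$, the last two terms of (14) are annihilated by $k$. Green's formula gives $\langle\psi,v\rangle=\langle w,t\rangle$. With (8) and (10), this yields
$$f\cdot w-U\ell'-w'\cdot T\tau=\text{constant}\quad\text{on }\Gamma.\tag{18}$$

Put $s=0$ at $x_0$ and localize there. The Fourier transform $\hat k$ is a polynomial of degree $m\in\{0,1\}$. By (17) and $w|_\Gamma=\mathcal N\psi$, the transforms of $\ell$ and $w$ are classical symbols of orders $m$ and $m-1$. By (11), the transform of $f\cdot w$ has leading term
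$$\frac{f\cdot\tau-i\operatorname{sgn}\xi\;f\cdot n}{(2-\beta)|\xi|}\,\hat k(\xi),$$
with $f\cdot\tau$ and $f\cdot n$ evaluated at $x_0$. Since $f\neq0$, its order is exactly $m-1$.

Multiplication by $s$ acts on transforms as $i\partial_\xi$. We use this to bound the order of the other two terms in (18).

If $m=1$, then (15) and (10) give $U=O(s^3)$ and $T\tau=O(s^2)$. Both terms have order at most $-1$.

If $m=0$, then $U=O(s^2)$ and $T\tau=O(s)$. The leading symbols of $\ell'$ and $w'$ are homogeneous of degrees $1$ and $0$. For $\xi\ne0$ they are annihilated by $\partial_\xi^2$ and $\partial_\xi$, respectively. Both terms have order at most $-2$.

In either case the leading singularity of $f\cdot w$ is not cancelled, which contradicts (18). The ranges are therefore dense, and Lemma 3.1 applies. □

The obstruction does not appear at any order of perturbation theory.

**Proposition 5.1.** *Let $g\in\mathcal G$, and take the floor velocity $\varepsilon g$. For $i=1,2,3$ and every $N$,*
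$$\inf J_i=O(|\varepsilon|^N)\quad\text{as }\varepsilon\to0,$$
*where the infimum is over smooth symmetric graphs of the prescribed volume. For $g$ outside a negligible set, the value $0$ is not attained for any rational $\varepsilon\neq0$.*

*Proof.* By linearity, the normal stress of $(u_D,p_D)$ on $y=h(x)$ equals $\gamma h+\varepsilon S(h)$ up to a constant. Here $S(h)$ has mean zero and does not depend on $\varepsilon$. By Schauder theory, $S$ is Lipschitz from a $C^{m+3}$-neighborhood of $h_0\equiv V$ to $C^m$, for each $m$.

Put $h_{j+1}=V-\varepsilon S(h_j)/\gamma$. Induction gives $\|h_{j+1}-h_j\|_{C^m}=O(|\varepsilon|^{j+1})$ for all $j$ and $m$. On the surface $h_j$, with a suitable pressure constant, the normal stress is $\gamma(h_j-h_{j+1})$. So $J_3=O(|\varepsilon|^{2j+2})$ there.

The difference $u_D-u_N$ is the Stokes flow driven by this stress. The energy and trace estimates give the same bound for $J_1$ and $J_2$.

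The last statement follows from Theorem 5.2, since a countable union of negligible sets is negligible. □

### 5.3. Example 2: a stirred fluid in three dimensions.

**Theorem 5.3.** *Let $\theta=1$ and $d\in\{2,3\}$, and fix $\rho,V,f,g$ and $\mathcal S$. For all $\varphi$ outside a negligible subset of $\mathcal F$, no $C^3$ solution of (1) has a hyperbolic surface flow. If $d=3$, a single negligible set serves for all volumes $V$ and all forces $f+\varepsilon\varphi$ with $\varepsilon\ne0$.*

*Proof.* Apply Lemma 3.1 with
$$Z_-=C^0,\qquad Z=C^{1,1/4},\qquad Z_+=C^{2,1},\qquad Y=C^0,$$
again with finite-dimensional factors appended. Inequality (5) holds with $a=\frac16$.

Condition (i) is Lemma 4.1. For condition (ii), let $E$ consist of the increments with $\zeta\in E_\infty$. By (8) and Lemma 4.5, $D_zR$ differs from $(J_hL\zeta,-\dot\mu)$ by a bounded operator of finite rank. Lemma 4.6 shows that its index is negative.

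If $d=3$, include $V$ and $\varepsilon\ne0$ among the unknowns $z$. The index remains $-\infty$. □

For $d=2$ and $\theta=1$, this shows that the obstruction at simple stagnation points is already present at finite regularity.

Now let $d=3$, $g=0$ and $f=-\nabla\Psi$. Let $\Omega_0$ be a smooth hydrostatic equilibrium, meaning that $\Psi$ is constant on its free surface $\Gamma_0$. Examples are a flat periodic layer and an ocean covering a ball.

**Theorem 5.4.** *Let $\theta=1$, $\rho\ge0$ and $\mathcal S=M$. For every $\varphi$ in a residual subset of $\mathcal F$ there is $\varepsilon_0>0$ with the following property. If $0<|\varepsilon|<\varepsilon_0$, then problem (1) with force $-\nabla\Psi+\varepsilon\varphi$ has no $C^3$ solution, of any volume, whose free surface is $\Gamma_h$ with $\|h\|_{C^3}<\varepsilon_0$.*

*Proof.* Let $u_\varphi$ be the Stokes flow in $\Omega_0$ driven by $\varphi$, with $u_\varphi=0$ on $\Gamma_D$, and with zero normal velocity and zero tangential stress on $\Gamma_0$. Put $X_\varphi=u_\varphi|_{\Gamma_0}$.

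The continuous linear map $\varphi\mapsto X_\varphi$ is onto the smooth tangent fields. To see this, extend a tangent field to a collar of $\Gamma_0$, choosing its normal derivative so that the tangential stress vanishes. Adjust the extension away from $\Gamma_0$ so that its coordinate components have zero volume-weighted integral along each normal segment. Integrating $\operatorname{div}v=0$ then gives a normal component that vanishes on $\Gamma_0$ and outside the collar. Let $\varphi$ be a smooth extension of $-\Delta v$.

By the open mapping theorem and Peixoto's theorem, the forces for which $X_\varphi$ is hyperbolic form an open dense set. Fix such a $\varphi$ outside the negligible set of Theorem 5.3.

Suppose there are solutions $u_j$ with $\varepsilon_j\to0$, $\varepsilon_j\neq0$, and $h_j\to0$ in $C^3$. Absorb $\Psi$ into the pressure and test the equation with $u_j$. The convective and boundary terms vanish, so Korn's inequality gives $\|u_j\|_{H^1}\le C|\varepsilon_j|$.

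The $L^p$ estimates for the slip problem are uniform on these domains. Iterating them bounds $u_j/\varepsilon_j$ in $W^{2,4}$. After transport to $\Omega_0$, compactness and uniqueness for the limit problem give $u_j/\varepsilon_j\to u_\varphi$ in $C^1$.

Hyperbolicity is a $C^1$-open condition and is unchanged by multiplication by a nonzero constant. So the surface flow of $u_j$ is hyperbolic for large $j$. This contradicts Theorem 5.3. □

## Conclusions

Without surface tension, stagnation points are a generic obstruction to regular steady free surfaces in the settings treated above. For the cavity with prescribed volume, the reformulations of [12] generically have no smooth graph domain of zero cost. Their infima are nevertheless beyond all orders in the driving amplitude, so a small computed residual does not show that a smooth solution exists. In three dimensions, no implicit function theorem can produce $C^3$ steady states near a hydrostatic equilibrium for all small smooth forces.

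The theorems are generic statements and do not decide the problem for a particular datum, such as the floor velocity used in [12]. They do not exclude surfaces with cusps or corners, oblique contact with the cavity walls, or three-dimensional solutions whose surface flow is not hyperbolic. Whether minimizing sequences converge to cusped steady states remains open.

## References

[1] F. Abergel. A geometric approach to the study of stationary free surface flows for viscous liquids. *Proc. Roy. Soc. Edinburgh Sect. A*, 123:209–229, 1993.

[2] F. Abergel and J.-H. Bailly. Stationary free surface viscous flows without surface tension in three dimensions. *Differential Integral Equations*, 25:801–820, 2012.

[3] S. Agmon, A. Douglis, and L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. *Comm. Pure Appl. Math.*, 17:35–92, 1964.

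[4] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36:235–249, 1957.

[5] S. A. Banihashemi and H. Q. Nguyen. On large periodic traveling wave solutions to the free boundary Stokes and Navier–Stokes equations. arXiv:2601.14085, 2026.

[6] J. Bemelmans. On a free boundary problem for the stationary Navier–Stokes equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 4:517–547, 1987.

[7] M. Giaquinta and G. Modica. Non linear systems of the type of the stationary Navier–Stokes system. *J. Reine Angew. Math.*, 330:173–214, 1982.

[8] G. Grubb and V. A. Solonnikov. Boundary value problems for the nonstationary Navier–Stokes equations treated by pseudo-differential methods. *Math. Scand.*, 69:217–290, 1991.

[9] D. Henry. *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*. Cambridge University Press, 2005.

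[10] B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.

[11] J.-T. Jeong and H. K. Moffatt. Free-surface cusps associated with flow at low Reynolds number. *J. Fluid Mech.*, 241:1–22, 1992.

[12] H. Kasumba. Shape optimization approaches to free surface problems. RICAM-Report 2013-17, 2013.

[13] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.

[14] J. Koganemaru and I. Tice. Traveling wave solutions to the inclined or periodic free boundary incompressible Navier–Stokes equations. *J. Funct. Anal.*, 285, 2023.

[15] G. Leoni and I. Tice. Traveling wave solutions to the free boundary incompressible Navier–Stokes equations. *Comm. Pure Appl. Math.*, 76, 2023.

[16] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

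[17] J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

[18] J. F. T. Rabago and H. Notsu. Numerical solution to a free boundary problem for the Stokes equation using the coupled complex boundary method in shape optimization settings. arXiv:2302.11828, 2023.

[19] S. Smale. An infinite dimensional version of Sard's theorem. *Amer. J. Math.*, 87:861–866, 1965.

[20] N. Stevenson and I. Tice. Well-posedness of the stationary and slowly traveling wave problems for the free boundary incompressible Navier–Stokes equations. arXiv:2306.15571, 2023.
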